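\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}^2}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks
\title{\Large\bf Linear-quadratic Stochastic Stackelberg Differential Games with a Pathwise Affine Constraint: Boundary Law and Continuity Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
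\begin{document}
\maketitle

\begin{abstract}
This paper studies non-zero-sum linear-quadratic stochastic Stackelberg differential games with random and indefinite coefficients, in which the leader must keep the state in one half-space almost surely, either at all times or at finitely many dates with spacing $h$. We assume that both costs are uniformly convex and that the leader can assign the drift of the constrained quantity. The volatility of this quantity must depend on the state only through the quantity itself and be nondegenerate on the boundary, and two scalar coefficients must be It\^o processes. Under these conditions the equilibrium state never touches the boundary, and the singular part of the leader's strategy is an explicit Bessel-type feedback. The shadow price $\lambda^*$ of the constraint is a weighted density of near misses. Imposing the constraint only at the dates lowers the leader's cost by $2\beta\lambda^*\sqrt h+o(\sqrt h)$, where $\beta=-\zeta(1/2)/\sqrt{2\pi}$. Thus the continuity correction known for barrier options also governs these constrained equilibria. Unless the constraint is redundant, the leader's strategies converge at the exact order $h^{1/4}$. Two examples are given.
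\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space carrying a one-dimensional Brownian motion $W$ with augmented filtration $\{\mathcal F_t\}$. Processes are progressively measurable unless stated otherwise, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We consider the controlled linear stochastic differential equation (SDE, for short)
\begin{equation}\label{sde}
dX=[AX+B_1u_1+B_2u_2]dt+[CX+C_0]dW,\qquad X_0=\xi\in\R^n,
\end{equation}
where $u_1$ and $u_2$ are the $\R^m$-valued strategies of the follower (he) and the leader (she), and all coefficients are bounded processes. The following notation is used.
\begin{itemize}
\item $\LL$ is the space of processes, of any fixed dimension, with $\|u\|^2=\E\int_0^T|u|^2dt<\infty$. Its inner product is $\langle\cdot,\cdot\rangle$.
\item $u_*=\operatorname{ess\,sup}_t|u_t|$, $\ \|u\|_*^2=\E[u_*^2]$ and $\|u\|_1^2=\E[(\int_0^T|u|dt)^2]$.
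\item $K_0$ is a constant that depends only on the data and may change from line to line.
\end{itemize}

The linear-quadratic stochastic Stackelberg differential game (LQ-SSDG, for short) with random coefficients was studied by Yong \cite{Yong}. Since the follower anticipates the announced strategy, the leader controls a forward-backward system. Constraints on the strategies were treated in \cite{FHH,ZZ}. Gou, Huang, Long and Kang \cite{GHLK} obtained a KKT condition for the game with finitely many affine constraints in expectation. Their motivation, as in \cite{GHLK0}, was that a constraint made of infinitely many affine inequalities should be approximated by finitely many of them. No error estimate is given there. A basic constraint of this kind is the safety requirement
\begin{equation}\label{con}
\delta^\top X_t\le a\quad\text{for all }t\in[0,T],\quad\Pp\text{-a.s.},
\end{equation}
with $\delta\in\R^n$ and $a\in\R$. Its natural finite version imposes the inequality almost surely at finitely many dates.

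For a single controller in a Markovian model, Lasry and Lions \cite{LL} showed that an almost sure state constraint is enforced by a drift that blows up at the boundary. Precise gradient asymptotics are in \cite{PV,LP}. De Angelis and Ekstr\"om \cite{DE} solve a class of such problems by a logarithmic transformation, and Lise and Touzi \cite{LT} develop a non-Markovian counterpart of \cite{LL} through singular backward SDEs. Separately, the effect of observing a barrier at discrete times is known in sequential analysis \cite{Chernoff,Siegmund}, for barrier options \cite{BGK} and for stopped diffusions \cite{GM}. The two subjects meet in the following special case.

\begin{example}\label{ex1}
Let the follower have no influence, let $dX=u_2dt+dW$ with $X_0=0<a$, and let the leader minimize $\|u_2\|^2$ subject to $X\le a$. This is an entropy minimization, and its value is $-2\log\Pp(\max_{t\le T}W_t\le a)$. If the constraint is imposed only at the dates $jh$, the value is $-2\log\Pp(\max_jW_{jh}\le a)$. By \cite{Siegmund,BGK}, the second value equals the first with $a$ replaced by $a+\beta\sqrt h$, up to $o(\sqrt h)$, where
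\[
\beta=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826 .
\]
\end{example}

When the follower reacts or the coefficients are random, such a formula for the value is no longer available. We show that the conclusion of Example \ref{ex1} survives.

Our conditions (H1)--(H4) are stated in Sections 3 and 4. Both costs are uniformly convex, the initial state is strictly feasible, and the leader can assign the drift of $\delta^\top X$. Moreover $C^\top\delta=c_0\delta$ for a scalar process $c_0$, and
\begin{equation}\label{sk}
\sigma=|c_0a+\delta^\top C_0|,\qquad g=\delta^\top B_2E_2^{-1}B_2^\top\delta
\end{equation}
are It\^o processes with bounded coefficients that are bounded away from zero. Here $E_2$ is the leader's control weight. Put $\kappa=\sigma^2/g$. Under these conditions we prove three results.
\begin{itemize}
\item \emph{Boundary law} (Theorem \ref{law}). Under \eqref{con} the equilibrium state $\widehat X$ never touches the boundary, and
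\[
\Big|\widehat u_2+\frac{\kappa E_2^{-1}B_2^\top\delta}{a-\delta^\top\widehat X}\Big|\le K_0\big(N+(T-t)^{-1/2}\big)\quad\text{with }\|N\|_*<\infty .
\]
The singular term involves neither the follower's cost nor the leader's state weights.
\item \emph{Shadow price} (Theorem \ref{near}). If $\tau_\ep$ is the first time at which $a-\delta^\top\widehat X\le\ep\sigma$, then
\[
\lambda^*=\lim_{\ep\downarrow0}\ep^{-1}\E[\kappa_{\tau_\ep};\tau_\ep<T]
\]
exists. It is positive unless the constraint is redundant.
\item \emph{Continuity correction} (Theorem \ref{main}). Let $V_h(\rho)$ be the leader's value when $\delta^\top X\le a+\rho\sigma$ is imposed at dates with spacing $h$, or at all times if $h=0$. Then
\[
V_h(\rho)=V_0(0)-2\lambda^*(\rho+\beta\sqrt h)+o(|\rho|+\sqrt h).
\]
If $\lambda^*>0$ and $\rho=0$, the leader's strategies converge in $\LL$ at the exact order $h^{1/4}$.
\end{itemize}
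As far as we know, the last result is new even for one controller in a Markovian model, outside the cases covered by the logarithmic transformation. We do not need the solvability of the leader's Riccati equation, which is assumed in \cite{GHLK}.

Several tools come from elsewhere. Singular multipliers for almost sure constraints appear in \cite{RW,GH}, and supermartingales serve as dual variables in \cite{KS}. The proof of the boundary law adapts the comparison argument for scalar forward-backward SDEs (see \cite{MY}). Lemma \ref{track} uses a barrier feedback of the kind found in funnel control \cite{IRS}. The main new step is to write the gain from discrete monitoring as a variational problem and to localize it at the first near miss, where it becomes an entropy problem for a Bessel process.

Section 2 formulates the game and gives two auxiliary lemmas. Section 3 recalls the follower's response. Sections 4 and 5 treat the leader's problem with the constraint imposed at all times and at finitely many dates, respectively. Section 6 contains two examples, and Section 7 concludes.

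\section{Preliminaries}

The cost functionals are
\[
J_i(u_1,u_2)=\E\Big[\int_0^T\big(X^\top D_iX+u_i^\top E_iu_i\big)dt+X_T^\top G_iX_T\Big],\qquad i=1,2 .
\]
The processes $D_i,E_i$ and the $\mathcal F_T$-measurable matrices $G_i$ are bounded and symmetric. No sign is imposed on $D_i$ or $G_i$. Write $u_1^*(u)$ for the follower's best response in $\LL$ to $u_2=u$, write $X^u$ for the resulting state, and put $J(u)=J_2(u_1^*(u),u)$.

\begin{defn}
For $h=T/l$ with $l\in\mathbb N$, let $\Pi_h=\{h,2h,\dots,T\}$. Let $\Pi_0=[0,T]$. For $\rho\in\R$ and $\sigma$ as in \eqref{sk}, the leader's admissible set is
\[
U_h(\rho)=\{u\in\LL:\ \delta^\top X^u_t\le a+\rho\sigma_t\text{ for all }t\in\Pi_h,\ \Pp\text{-a.s.}\}.
\]
\end{defn}

\begin{prob}\label{prob}
Find $u\in U_h(\rho)$ attaining $V_h(\rho)=\inf_{U_h(\rho)}J$.
\end{prob}

For a solution $u$, the pair $(u_1^*(u),u)$ is a Stackelberg equilibrium. The next two lemmas hold on any finite horizon and in any filtration in which $W$ is a Brownian motion.

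\begin{lem}\label{track}
Let $m,c'$ be scalar processes with $\E\int m^8dt<\infty$ and $c'$ bounded. There is $f\in\LL$ such that the solution of $dz=f\,dt+(m+c'z)dW$, $z_0=0$, stays in $(-1,1)$, and
$\|f\|^2\le K_0\E\int(1+m^8+c'^8)dt$.
\end{lem}
\begin{proof}
Let $\Psi(z)=z^2/(1-z^2)$ and use the locally Lipschitz feedback $f=-\Psi'(z)$. Since $\Psi''\le K_0(1+|\Psi'|^{3/2})$, Young's inequality bounds the drift of $\Psi(z)$ by $-\frac12f^2+K_0(1+m^8+c'^8)$. Stop at the exit times of compact subintervals and take expectations. This gives non-explosion and the estimate.
\end{proof}

\begin{lem}\label{entropy}
Let $S\ge1\ge k>0$, and let $\Pi$ consist of $S$ and the points in $(0,S)$ of a translate of $k\mathbb Z$. Put $H=\E[1+W_S;\ 1+W\ge0\text{ on }\Pi]$.

\emph{(i)} If $dy=v\,dt+dW$ on $[0,S]$ with $y_0=1$, $v\in\LL$ and $y\ge0$ on $\Pi$, then
\[
\|v\|^2\ge2\E\log y_S-2\log H .
\]
Equality holds for some such $v$ which is adapted to $W$ and depends measurably on $\Pi$.

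\emph{(ii)} $\limsup_{k\to0}\sup_\Pi|k^{-1/2}\log H-\beta|\le K_0S^{-1/2}$.
\end{lem}
\begin{proof}
(i) By a result of F\"ollmer (see \cite{Lehec}), the entropy of the law of $y$ relative to that of $1+W$ is at most $\frac12\|v\|^2$. The Gibbs inequality for the functional $\Phi(y)=y_S\one\{y\ge0\text{ on }\Pi\}$ gives the claim. For equality take the law with density $\Phi/H$. It is a Doob transform whose drift is $\partial_y\log H(t,y)$, where $H(t,y)$ is the conditional expectation, given $y_t=y$, of $y_S\one\{y\ge0\text{ on }\Pi\cap(t,S]\}$. This drift is smooth between consecutive dates, so the weak solution is the unique strong one. By Girsanov's theorem its entropy $\E\log(y_S/H)$ equals $\frac12\|v\|^2$.

(ii) We use the following classical facts. For the standard Gaussian random walk, the mean overshoot over a level $y\ge0$ is bounded in $y$ \cite{Lorden} and tends to $\beta$ as $y\to\infty$ \cite{Chernoff,Siegmund}.

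Let $\theta$ be the first date of $\Pi$ at which $1+W<0$. Optional stopping gives $H-1=\E[|1+W_\theta|;\theta\le S]$. Let $\theta'$ be the corresponding date on the whole positive part of the lattice. Conditioning on the first date gives $\E|1+W_{\theta'}|=(\beta+o(1))\sqrt k$, uniformly in $\Pi$. The two dates agree on $\{\theta'<S\}$. Conditioning on the last date before $S$ shows that the two expectations differ by at most $K_0\sqrt k\,\Pp(\theta'\ge S)$. Finally, $\Pp(\theta'\ge S)$ tends to $\Pp(\min_{[0,S]}W>-1)\le S^{-1/2}$, uniformly in $\Pi$.
\end{proof}

\section{LQ-SSDG for the Follower}

The condition on the follower is the one used in \cite{GHLK}.

\medskip\noindent{\bf(H1)} There is $\epsilon_1>0$ such that, when $\xi$ and $C_0$ are replaced by zero, $J_1(u_1,0)\ge\epsilon_1\|u_1\|^2$ for all $u_1\in\LL$.

\medskip
Under (H1), by \cite{SXY}, $E_1$ is uniformly positive definite and, with $S_1=B_1E_1^{-1}B_1^\top$, the Riccati equation
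\[
d\phi=-[D_1+\phi A+A^\top\phi+\widetilde\phi C+C^\top\widetilde\phi+C^\top\phi C-\phi S_1\phi]dt+\widetilde\phi\,dW,\qquad\phi_T=G_1,
\]
has a solution with $\phi$ bounded and $\widetilde\phi\in\LL$. Put $\widehat A=A-S_1\phi$.

\begin{prop}\label{fol}
Under {\rm(H1)}, the unique best response is $u_1^*(u)=-E_1^{-1}B_1^\top(\phi X^u+\psi^u)$, where
\begin{equation}\label{fb}
\begin{cases}
dX^u=[\widehat AX^u-S_1\psi^u+B_2u]dt+[CX^u+C_0]dW,&X^u_0=\xi,\\
d\psi^u=-[\widehat A^\top\psi^u+C^\top\widetilde\psi^u+\phi B_2u+(\widetilde\phi+C^\top\phi)C_0]dt+\widetilde\psi^udW,&\psi^u_T=0 .
\end{cases}
\end{equation}
Moreover $\|X^u\|_*+\|\psi^u\|_*<\infty$ and
\begin{equation}\label{smooth}
\|X^{u+w}-X^u\|_*+\|\psi^{u+w}-\psi^u\|_*\le K_0\|w\|_1 .
\end{equation}
\end{prop}
\begin{proof}
For $C_0=0$ the formula is \cite[Theorem 3.2]{GHLK}. The general case follows by appending the constant $1$ to the state, which does not affect (H1). Uniqueness follows from (H1). The bounds are the standard estimates for the backward and then the forward equation in \eqref{fb}.
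\end{proof}

\section{LQ-SSDG for the Leader}

In this section the constraint is imposed at all times. Let $Q$ be the quadratic part of $J$, and let $Q(\cdot,\cdot)$ be its bilinear form. By \eqref{smooth},
\begin{equation}\label{Q}
|Q(w,w')-\langle E_2w,w'\rangle|\le K_0\|w\|_1\|w'\|_1 .
\end{equation}

\noindent{\bf(H2)} There is $\epsilon_2>0$ such that $Q(w)\ge\epsilon_2\|w\|^2$ for all $w\in\LL$.

\medskip
If $w$ is supported in a time interval of length $s$, then $\|w\|_1^2\le s\|w\|^2$. Splitting a general $w$ into such pieces and letting $s\to0$ shows that $E_2\ge\epsilon_2I$. Hence $g$ in \eqref{sk} is well defined and bounded.

\medskip\noindent{\bf(H3)} $\delta^\top\xi<a$, and $C^\top\delta=c_0\delta$ for a bounded scalar process $c_0$. The processes $c_0a+\delta^\top C_0$ and $g$ are It\^o processes with bounded drift and diffusion coefficients, and their absolute values are bounded away from zero.

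\medskip\noindent{\bf(H4)} For every scalar $f\in\LL$ there is $u\in\LL$ such that $\delta^\top X^u$ has drift $f$.

\begin{remark}\label{match}
Given (H1)--(H3), condition (H4) holds whenever $B_1=B_2M_0$ for a bounded process $M_0$. Indeed, put
\[
\bar u=g^{-1}E_2^{-1}B_2^\top\delta\,(f-\delta^\top\widehat AX),\qquad u=\bar u+M_0E_1^{-1}B_1^\top\psi .
\]
The forward drift in \eqref{fb} becomes $\widehat AX+B_2\bar u$. One solves a linear SDE for $X$ and then a linear backward SDE for $\psi$. When $n=1$, both this factorization and the relation $C^\top\delta=c_0\delta$ are automatic.
\end{remark}

From now on (H1)--(H4) are in force. Replacing $W$ by $-W$ if necessary, we assume $c_0a+\delta^\top C_0=-\sigma$. By It\^o's formula the normalized slack $x^u=(a-\delta^\top X^u)/\sigma$ satisfies
\begin{equation}\label{slack}
dx^u=v^udt+(1+cx^u)dW,\qquad x^u_0=x_0>0,
\end{equation}
where $c$ is bounded and does not depend on $u$. With $\Gamma=-B_2^\top\delta/\sigma$ we have $\|v^u-\Gamma^\top u\|_*<\infty$ and $\Gamma^\top E_2^{-1}\Gamma=1/\kappa$. The linear part $\cT$ of the map $u\mapsto v^u$ satisfies
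\begin{equation}\label{T}
\|\cT w-\Gamma^\top w\|_*\le K_0\|w\|_1 .
\end{equation}
By (H4), $\cT$ is onto, so it has a bounded right inverse.

Let $d\cE=c\cE\,dW$ with $\cE_0=1$. Put $d\Pp^c=\cE_Td\Pp$ and $W^c=W-\int c\,dt$. Any solution $y$ of an equation of the form \eqref{slack}, with drift $v^y$, satisfies
\begin{equation}\label{defl}
d(y/\cE)=\cE^{-1}(v^ydt+dW^c).
\end{equation}

We shall compare the slack with the following processes. Write $d\kappa=\kappa(\mu\,dt+\nu\,dW)$, where $\mu,\nu$ are bounded. A \emph{comparison process} is a solution, started at a stopping time $\theta$ from a positive value, of
\begin{equation}\label{comp}
dy=(1/y+e)dt+(1+cy)dW,\qquad e=c-\nu+\mu y .
\end{equation}
It\^o's formula shows that $\kappa\cE/y$ is a positive local martingale. Hence $y$ does not reach $0$, and $\kappa/y$ is a $\Pp^c$-supermartingale. The drift of $y^2$ is at most $K_0(1+y^2)$ under both $\Pp$ and $\Pp^c$. So $y$ does not explode, and the conditional expectation of $\sup y^2$ given $\mathcal F_\theta$ is at most $K_0(1+y_\theta^2)$ under both measures. The drift of $\log y$ is at least $\frac14y^{-2}-K_0$. Therefore the drift of $y$ belongs to $\LL$ when $y_\theta^2$ and $\log y_\theta$ are integrable.

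\begin{prop}\label{red}
Problem \ref{prob} with $h=\rho=0$ has a unique solution $\widehat u$. Put $x=x^{\widehat u}$ and $v=v^{\widehat u}$. There is a unique $\Lambda\in\LL$ such that
\begin{equation}\label{expand}
J(\widehat u+w)=J(\widehat u)+2\langle\Lambda,\cT w\rangle+Q(w),\qquad w\in\LL .
\end{equation}
For every $v'\in\LL$ for which the solution of \eqref{slack} is nonnegative,
\begin{equation}\label{VI}
\langle\Lambda,v'-v\rangle\ge0 .
\end{equation}
Moreover $\widehat u=E_2^{-1}\Gamma\Lambda+b_0$ and $v=\Lambda/\kappa+b$, with $\|b_0\|_*+\|b\|_*<\infty$.
\end{prop}
\begin{proof}
The set $U_0(0)$ is closed and convex. It is nonempty, because a comparison process started from $x_0$ is the slack of some strategy. So (H2) gives a unique minimizer. Let $2j$ be the gradient of $J$ at $\widehat u$. Adding an element of $\ker\cT$ does not change the slack, so $j\perp\ker\cT$. As $\cT$ is onto, $j=\cT^*\Lambda$ for a unique $\Lambda$. This gives \eqref{expand} and \eqref{VI}.

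By \eqref{smooth} and \eqref{T}, the process $j_1=E_2\widehat u-\Gamma\Lambda$ satisfies $|\langle j_1,w\rangle|\le K_0\|w\|_1$. This bound extends to bounded measurable $w$ that are not adapted: the optional projection leaves $\langle j_1,w\rangle$ unchanged and at most doubles $\|w\|_1$, by the dual form of Doob's inequality. Hence $\|j_1\|_*<\infty$, which proves the last assertion.
\end{proof}

\begin{lem}\label{mult}
The process $Z=\cE\Lambda$ has a version that is a right-continuous nonnegative supermartingale with $Z_T=0$. For $0<\ep<x_0/2$, it is a uniformly integrable martingale up to $\theta_\ep=\inf\{t:x_t\le2\ep\cE_t\}\wedge T$.
\end{lem}
\begin{proof}
By \eqref{defl} and \eqref{VI}, $\E\int Zf\,dt\ge0$ for every bounded $f$ such that $\int_0^tf\ge0$ for all $t$. Take $f=\one_F\one_{[s,s+\eta]}$ and $f=\one_F(\one_{[s,s+\eta]}-\one_{[t,t+\eta]})$, with $s<t$ and $F\in\mathcal F_s$. Letting $\eta\to0$ shows that $Z$ is a nonnegative supermartingale on the Lebesgue points of $t\mapsto Z_t\in L^1(\Omega)$. Take its right-continuous version on $(0,T)$, and put $Z_T=0$ and $Z_0=\sup_t\E Z_t\le\infty$. Since $Z_s\ge\E_sZ_t$, we have $\liminf_{s\downarrow0}Z_s\ge Z_0$.

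Write $\theta=\theta_\ep$ and fix $s,s'>0$. Define a competing slack by $x'=x-\ep\cE\min\{1,t/s\}$ up to $\theta$, so that $x'\ge\ep\cE$ there. Let $y$ be the comparison process with $y_\theta=\ep\cE_\theta$. After $\theta$, give $x'$ the drift $|v|+|v^y|+\ep\cE/s'$ until it meets $x$, and then let it follow $x$. By \eqref{defl}, $x'\ge y>0$ until the meeting, and this phase lasts at most $s'$. Thus \eqref{VI} gives
\[
\frac\ep s\,\E\int_0^{s\wedge\theta}Z\,dt\le\E\int_\theta^{(\theta+s')\wedge T}\Big[\frac\ep{s'}Z+\Lambda(2|v|+|v^y|)\Big]dt .
\]
Let $s\to0$. Fatou's lemma bounds $\ep Z_0$ by the right side, so $Z_0<\infty$. Letting $s'\to0$ then gives $Z_0\le\E Z_\theta$, which is the martingale property.
\end{proof}

Put $N^0_t=\E^c_t[1+x_*+b_*+(b_0)_*]$. This process solves the backward SDE $dN^0=-cq^0dt+q^0dW$ with a square integrable terminal value. Hence $\|N^0\|_*<\infty$ and $q^0\in\LL$.

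\begin{thm}[Boundary law]\label{law}
Under {\rm(H1)--(H4)}, almost surely $x>0$ on $[0,T]$ and
\begin{equation}\label{two}
\frac{\kappa_t}{x_t}-K_0\big(N^0_t+(T-t)^{-1/2}\big)\le\Lambda_t\le\frac{\kappa_t}{x_t}+K_0N^0_t,\qquad t<T .
\end{equation}
Consequently, with $\widehat X=X^{\widehat u}$,
\begin{equation}\label{feedback}
\Big|\widehat u+\frac{\kappa E_2^{-1}B_2^\top\delta}{a-\delta^\top\widehat X}\Big|\le K_0\big(N^0+(T-t)^{-1/2}\big)\qquad dt\otimes d\Pp\text{-a.e.}
\end{equation}
There is also $\gamma>1/2$ such that, for $0<s<T$,
\begin{equation}\label{late}
\Pp\big(x_t\le\sqrt s\text{ for some }t\in[T-s,T]\big)\le K_0s^\gamma .
\end{equation}
\end{thm}
\begin{proof}
Fix $t<T$ and $\eta\in(0,1)$. Given a comparison process $y$ started at time $t$, let $R$ be the $\Pp^c$-martingale with terminal value $\operatorname{ess\,sup}_{[t,T]}\kappa|b-e|$. Then $R\ge\kappa|b-e|$ a.e.\ on $[t,T]$, and $R_t\le K_0(N^0_t+y_t)$.

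\emph{Step 1: the lower bound.} Take $y_t=x_t+\eta$. Let $\theta$ be the first time from $t$ on at which $\Lambda+R\ge\kappa/y$, capped at $T$. Before $\theta$ we have $v\le1/y+e$, so $(y-x)/\cE$ is nondecreasing and $y/\cE\ge\eta/\cE_t$. Thus $\kappa\cE/y$ is a true martingale on $[t,\theta]$. Since $\Lambda+R$ is a $\Pp^c$-supermartingale,
\[
\kappa_t/y_t=\E^c_t[\kappa_\theta/y_\theta]\le\Lambda_t+R_t+\E^c_t[\kappa_T/y_T].
\]
Put $s=T-t$. The supermartingale property of $\kappa/y$ and equation \eqref{comp} give
\[
s\,\E^c_t[\kappa_T/y_T]\le K_0\E^c_t\int_t^T\frac{dt'}{y_{t'}}\le K_0\big(\E^c_ty_T-y_t+K_0s(1+y_t)\big).
\]
Since $\E^c_ty_T^2\le y_t^2+K_0s(1+y_t^2)$, the right side is at most $K_0(\sqrt s+s(1+y_t))$. This proves the lower bound in \eqref{two} with $x_t+\eta$ in place of $x_t$. By right-continuity it holds for all $t<T$ simultaneously. Letting $\eta\to0$ gives the lower bound and shows that $x>0$ on $[0,T)$.

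\emph{Step 2: the upper bound.} Take $y_t=(1-\eta)x_t$. Let $\theta$ be the first time from $t$ on at which $\Lambda\le\kappa/y+R$. We have $\theta\le T$, since $\Lambda_T=0$. On $[t,\theta]$ the process $(x-y)/\cE$ is nondecreasing, so $x/\cE\ge\eta x_t/\cE_t$. Hence $\theta\le\theta_\ep$ on the $\mathcal F_t$-measurable event $\{\theta_\ep>t,\ \eta x_t>2\ep\cE_t\}$. These events exhaust $\Omega$ as $\ep\to0$. Lemma \ref{mult} now gives
\[
\Lambda_t=\E^c_t\Lambda_\theta\le\E^c_t[\kappa_\theta/y_\theta+R_\theta]\le\kappa_t/y_t+R_t .
\]
Letting $\eta\to0$ completes the proof of \eqref{two}. Proposition \ref{red} then gives \eqref{feedback}.

\emph{Step 3: repulsion close to $T$.} We claim that, for some constant $c_1>0$,
\begin{equation}\label{crude}
xv\ge c_1\one\{x^2\le9(T-t)\}-K_0xN^0\qquad\text{a.e.}
\end{equation}
When the indicator vanishes, this follows from $\Lambda\ge0$. Otherwise put $s=x_t^2/9\le T-t$, and let $\theta$ be the exit time of $\cE/\cE_t$ from $(1/2,2)$, capped at $t+s$. Since $x_\theta\ge0$, \eqref{defl} gives
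\[
\E^c_t\Big[\Big(x_t+\int_t^\theta\frac{\cE_t}{\cE}\,dW^c\Big)^-\Big]\le2\E^c_t\int_t^{t+s}v^+dt'\le K_0s(\Lambda_t+N^0_t).
\]
The stochastic integral differs from $W^c_{t+s}-W^c_t$ by at most $K_0s$ in conditional $L^2$ norm. So the left side is at least $\sqrt s\,\E[(3+\mathcal N)^-]-K_0s$, where $\mathcal N$ is standard normal. This proves \eqref{crude}.

\emph{Step 4: proof of \eqref{late}.} Choose $\ell<1$ close to $1$, and then $\gamma\in(1/2,1)$, so that
\[
\gamma<\ell/2+\min\{\ell c_1,\ 2\ell(1-\ell)\}.
\]
Put $\varsigma=T-t+s$, $z=x^2/\varsigma$ and $\varphi=(\varsigma\vee2s)^{-\gamma}\exp(-\ell z/2)$. The drift of $\varphi$ is
\[
\frac\varphi\varsigma\Big[\gamma\one\{\varsigma>2s\}-\frac\ell2z-\ell xv+\frac12(1+cx)^2(\ell^2z-\ell)\Big].
\]
If $\varsigma>2s$ and $z\le4$, the indicator in \eqref{crude} equals one. Since $N^0\ge1+x$, the choice of $\gamma$ gives a constant $c_2>0$ for which the drift is at most
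\[
\frac\varphi\varsigma(1+z)(-c_2+K_0xN^0)\le K_0\varphi z(1+z)(N^0)^2\le K_0(T-t)^{-\gamma}(N^0_*)^2 .
\]
Therefore $\E\varphi_\theta\le K_0$ for all stopping times $\theta$. At a time $t\ge T-s$ with $x_t\le\sqrt s$ we have $\varphi\ge\frac12(2s)^{-\gamma}$. This proves \eqref{late}, and in particular $x_T>0$.
\end{proof}

Let $\tau_\ep=\inf\{t:x_t\le\ep\}\wedge T$. By Theorem \ref{law}, almost surely $\tau_\ep=\theta_\ep=T$ for all small $\ep$. So $\cE\Lambda$ is a continuous local martingale on $[0,T]$, and
\begin{equation}\label{dL}
d\Lambda=-cq\,dt+q\,dW,\qquad\Lambda_T=0 .
\end{equation}
Fix $\alpha\in(1/\gamma,2)$ and put
\[
\Omega_\ep=\{\tau_\ep\le T-\ep^\alpha\},\qquad p_\ep=\E[\kappa_{\tau_\ep};\Omega_\ep].
\]

\begin{thm}[Near misses]\label{near}
Under {\rm(H1)--(H4)}, $\E\int_0^T|q|dt<\infty$, and the following limits exist and are finite and equal:
\[
\lambda^*:=\lim_{\ep\downarrow0}\E\Lambda_{\tau_\ep}=\lim_{\ep\downarrow0}\frac{p_\ep}\ep=\lim_{\ep\downarrow0}\frac1\ep\E[\kappa_{\tau_\ep};\tau_\ep<T].
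\]
Moreover $\lambda^*=0$ if and only if $\widehat u$ minimizes $J$ on all of $\LL$.
\end{thm}
\begin{proof}
Put $\widetilde q=q/(1+\Lambda)$. For $i\in\{0,4\}$, consider the measure under which $W$ has drift $ic$. Its density process is comparable to $\cE^i$. Under it the nonnegative process $\log(1+\Lambda)$ has drift at most $K_0-\widetilde q^{\,2}/4$. Hence $\E\int(1+\cE^4)\widetilde q^{\,2}dt<\infty$. Since $\Lambda\in\LL$, it follows that $\E\int(1+\cE^2)|q|dt<\infty$.

On $[0,\tau_\ep]$ we have $\Lambda\le K_0(1/\ep+N^0_*)$. So $\E\Lambda_{\tau_\ep}=\Lambda_0-\E\int_0^{\tau_\ep}cq\,dt$, which converges. By \eqref{late}, the event $\{\tau_\ep<T\}\setminus\Omega_\ep$ has probability $O(\ep^{\alpha\gamma})=o(\ep)$. On $\Omega_\ep$, \eqref{two} gives $|\Lambda-\kappa/\ep|\le K_0(N^0_*+\ep^{-\alpha/2})$ at time $\tau_\ep$. Also $\E[N^0_*;\tau_\ep<T]\to0$. Therefore $\E\Lambda_{\tau_\ep}=(1+o(1))p_\ep/\ep+o(1)$, and the three limits agree.

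The drift of $\cE^2\Lambda$ is $\cE^2(c^2\Lambda+cq)$, which is integrable. Thus $\E[(\cE^2\Lambda)_{\theta_\ep}]\le K_0$. In the same way \eqref{dL} gives $\limsup\E\Lambda_{\theta_\ep}\le\lambda^*$. The Cauchy--Schwarz inequality in $\Lambda_0=\E[(\cE\Lambda)_{\theta_\ep}]$ yields $\Lambda_0^2\le K_0\lambda^*$. Hence $\lambda^*=0$ if and only if $\Lambda\equiv0$. By \eqref{expand}, this means that $\widehat u$ is the unconstrained minimizer.
\end{proof}

\begin{remark}
In the KKT condition of \cite{GHLK}, an inactive constraint has multiplier zero. Here the constraint is never active, and yet it has a positive price unless it is redundant. In that case $\cE\Lambda$ is a strict local martingale, and the near-miss formula takes the place of complementary slackness. Moreover $\Pp((1/x)_*>M)$ is then of order $1/M$, whereas $\Pp(N^0_*>M)=o(M^{-2})$. So the singular term in \eqref{feedback} is the dominant one.
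\end{remark}

\section{LQ-SSDG for the Leader with Finitely Many Dates}

Let $\cA$ be the space of processes with $dY=\dot Ydt+cYdW$ and $\dot Y\in\LL$. Equivalently, $Y/\cE$ is absolutely continuous with derivative $\dot Y/\cE$. Let $\cB$ be the space of bounded absolutely continuous processes with derivative $\dot Y\in\LL$. Both spaces are closed under maxima and minima. For $Y\in\cA\cup\cB$ put
\[
[Y]=\lim_{\ep\downarrow0}\E[\Lambda_{\tau_\ep}Y_{\tau_\ep}],\qquad\cG(Y)=2[Y]-\langle\kappa\dot Y,\dot Y\rangle .
\]
The limit exists by It\^o's formula and the upper bound in \eqref{two}, and
\begin{equation}\label{pair}
[Y]=\Lambda_0Y_0+\langle\Lambda,\dot Y\rangle\quad(Y\in\cA),\qquad
[Y]=\Lambda_0Y_0+\langle\Lambda,\dot Y\rangle-\E\int_0^TcqY\,dt\quad(Y\in\cB).
\end{equation}
The functional $[\,\cdot\,]$ is linear and monotone, and $[1]=\lambda^*$.

Call $Y$ \emph{$\Pi$-feasible} if $Y_0=0$ and $Y\le x$ on $\Pi$. For $w\in\LL$ let $Y^w\in\cA$ be given by $Y^w_0=0$ and $\dot Y^w=\cT w$. Then $\widehat u-w\in U_h(0)$ if and only if $Y^w$ is $\Pi_h$-feasible, and by \eqref{expand}
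\begin{equation}\label{gain}
J(\widehat u)-J(\widehat u-w)=2[Y^w]-Q(w).
\end{equation}
We first maximize $\cG$, and then show that \eqref{gain} has the same maximum up to $o(\sqrt h)$.

Formula \eqref{pair} and the next two lemmas use only the following properties, which hold with $N$ a large multiple of $N^0$.

\medskip\noindent{\bf(P)} $x>0$ solves \eqref{slack}. The process $\Lambda\in\LL$ is nonnegative and solves \eqref{dL} with $\E\int|q|dt<\infty$. There is $N\ge0$ with $dN=-cq^Ndt+q^NdW$, $\|N\|_*+\|q^N\|<\infty$, and
\[
\Lambda-N\le\kappa\min\{v,1/x\},\qquad v\le1/x+N .
\]

There is a second instance of (P). Let $dr=dt/r+dW$, $r_0=1$, be the three-dimensional Bessel process on $[0,S]$. Then (P) holds for the \emph{Bessel pair}
\[
x=r,\qquad\Lambda=1/r-\E_t[1/r_S],\qquad c=0,\quad\kappa=1,\quad N=0 ;
\]
the integrability of $q$ follows as in Theorem \ref{near}. We write $[\,\cdot\,]^0$ and $\cG^0$ for its functionals. If $Y_0=0$, then
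\begin{equation}\label{G0}
\cG^0(Y)=\|1/r\|^2-\|1/r-\dot Y\|^2-2\E[Y_S/r_S],\qquad\|1/r\|^2=2\E\log r_S .
\end{equation}
Let $\vartheta$ be the first zero of $1+W$. Since $\E[1/r_t]=\Pp(\vartheta>t)$, every deterministic Lipschitz function $\chi$ satisfies
\begin{equation}\label{det}
[\chi]^0=\E[\chi(\vartheta);\vartheta\le S].
\end{equation}

\begin{lem}\label{conv}
Assume {\rm(P)} and fix $K,\eta>0$. Let $Y$ belong to one of $\cA,\cB$, with $0\le Y\le K\sqrt h$ and $\|\dot Y\|^2\le K\sqrt h$. Then there is $Y'$ in the other space such that $0\le Y'\le Y$,
\[
[Y']\ge[Y]-2\eta[1]\sqrt h,\qquad|\dot Y'|\le|\dot Y|+\sqrt h\,|f|,
\]
where $\|f\|$ is bounded in terms of $K$ and $\eta$. In particular, $\cG(Y')\ge\cG(Y)-4\eta[1]\sqrt h-O(h^{3/4})$.
\end{lem}
\begin{proof}
Take $Y'=(Y+\eta\sqrt h(z-1))^+$, with $z$ from Lemma \ref{track}. If $Y\in\cA$, use $m=-cY/(\eta\sqrt h)$ and $c'=0$. If $Y\in\cB$, use $m=cY/(\eta\sqrt h)-c$ and $c'=c$. In both cases $Y-2\eta\sqrt h\le Y'\le Y$.
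\end{proof}

\begin{lem}\label{trunc}
Assume {\rm(P)}. For every $\eta>0$ there are $K,h_0>0$ with the following property. Let $\Pi=\{t_1<\dots<t_l=T\}$ satisfy $t_j-t_{j-1}\le h\le h_0$, where $t_0=0$. For every $\Pi$-feasible $Y\in\cA$ there is a $\Pi$-feasible $Y'\in\cB$ with
\[
0\le Y'\le K\sqrt h,\qquad\|\dot Y'\|^2\le K\sqrt h,\qquad\cG(Y')\ge\cG(Y)-\eta\sqrt h .
\]
\end{lem}
\begin{proof}
Lemma \ref{track} with $m=2c$ and $c'=c$ gives $\Theta=2+z\in\cA$ with $1<\Theta<3$. The main point is the following estimate. For every $\eta_1>0$ there is $K_1$ such that, for small $h$ and all $\Pi$-feasible $Y\in\cA$,
\begin{equation}\label{key}
[Z]\le\eta_1(\sqrt h+\|\dot Y\|^2),\qquad\text{where }Z=(Y-K_1\sqrt h\,\Theta)^+ .
\end{equation}

\emph{Step 1: large values of $\Lambda$.} Put $U=\Lambda-N$ and $\bar q=q-q^N$. For $M\ge1$ let
\[
f_1(u)=u-M-M\log(u/M),\qquad f_2(u)=(u-M)^2/u\qquad(u\ge M),
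\]
and let both vanish for $u<M$. They are convex, with derivatives in $[0,1]$. It\^o's formula for the nonnegative process $\Lambda-f_1(U)$ gives
\begin{equation}\label{qM}
\E\int_0^T\one\{U>M\}\,\bar q^{\,2}U^{-2}dt\le K_0/M .
\end{equation}
Put $\pi=f_2(U)$ and $L=\frac12\int f_2''(U)\bar q^{\,2}dt$. The process $\pi x$ lies between $0$ and $\kappa$ and vanishes at $T$. Its drift is at least $\pi v+f_2'(U)\bar q$. On $\{U>M\}$ we have $\pi v\ge(U-M)^2/\kappa$ and $f_2'(U)\le2(U-M)/U$, so there
\[
\pi v+f_2'(U)\bar q\ge(U-M)^2/(2\kappa)-2\kappa\bar q^{\,2}U^{-2}.
\]
After localization, \eqref{qM} gives $\|\pi\|^2\le\|(U-M)^+\|^2\le K_0/M$.

The remainder $F=\Lambda-\pi$ satisfies
\[
0\le F\le\min\{\Lambda,N+2M\},\qquad dF=-cq^Fdt+q^FdW-dL,\qquad F_T=0 .
\]
It\^o's formula for $F^2$ gives the usual estimate for supersolutions of backward SDEs (cf.\ \cite{Peng}): for stopping times $\theta\le\theta'$,
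\begin{equation}\label{super}
\E_\theta[(L_{\theta'}-L_\theta)^2]\le K_0\E_\theta\Big[\sup_{[\theta,\theta']}F^2\Big].
\end{equation}
By dominated convergence, $\E[L_T^2]=o(M^2)$ as $M\to\infty$. From \eqref{pair} and It\^o's formula for $FZ$,
\[
[Z]=\langle\pi,\dot Z\rangle+\E\int_0^TZ\,dL .
\]
Take $M=M_1/\sqrt h$ with $M_1\ge1+\operatorname{ess\,sup}\kappa$ and $h\le1$. Then
\begin{equation}\label{t1}
\langle\pi,\dot Z\rangle\le K_0M_1^{-1/2}(\sqrt h+\|\dot Y\|^2+K_1^2h).
\end{equation}

\emph{Step 2: the constraint at the next date.} The measure $dL$ is carried by $\{U\ge M\}\subset\{x\le\sqrt h\}$. By (P), the drift of $\sqrt{x^2+h}$ is at most $K_0h^{-1/2}+N$. For $t\in[t_{j-1},t_j]$ put $I^j_t=\E_t\int_{t_{j-1}}^{t_j}|\dot Y|dt'$. On the support of $dL$, feasibility gives
\[
Y_t\le\E_tx_{t_j}+I^j_t\le K_0\sqrt h+h\E_tN_*+I^j_t .
\]
So $Z\le(I^j-K_2\sqrt h)^++h\E_tN_*$ there, with $K_2=K_1-K_0>0$. The second term contributes $h\E[N_*L_T]=o(\sqrt h)$.

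For the first term, let $I^j_*$ be the maximum of $I^j$, and let $\theta_j$ be the first time in $[t_{j-1},t_j]$ at which $I^j\ge K_2\sqrt h$, capped at $t_j$. Doob's inequality gives
\[
\sum_j\E[(I^j_*)^2]\le4h\|\dot Y\|^2,\qquad\sum_j\Pp(\theta_j<t_j)\le4K_2^{-2}\|\dot Y\|^2 .
\]
Split $L$ at the first time $\theta^N$ at which $N\ge M$. Before $\theta^N$ we have $F\le3M$, and we apply \eqref{super} from each $\theta_j<t_j$. After $\theta^N$ we have $F\le3N_*$, and we apply \eqref{super} once to the whole increment. This gives
\[
\sum_j\E[(L_{t_j}-L_{\theta_j})^2]\le K_0(M^2K_2^{-2}\|\dot Y\|^2+1).
\]
By the Cauchy--Schwarz inequality,
\[
\E\int_0^TZ\,dL\le\sum_j\E[I^j_*(L_{t_j}-L_{\theta_j})]+o(\sqrt h)
\le K_0\Big(\frac{M_1}{K_2}\|\dot Y\|^2+\sqrt h\,\|\dot Y\|\Big)+o(\sqrt h).
\]
Choose $M_1$ large, then $K_1$ large, then $h$ small. Together with \eqref{t1}, this proves \eqref{key}.

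\emph{Step 3: truncation.} If $\cG(Y)<0$, take $Y'=0$. Otherwise use $Y\le Z+3K_1\sqrt h$ and \eqref{key} with $4\eta_1=\operatorname{ess\,inf}\kappa$. This gives $\|\dot Y\|^2\le K_0\sqrt h$. Now apply \eqref{key} with a small $\eta_1$, and put
\[
Y''=Y^+\wedge K_1\sqrt h\,\Theta=Y^+-Z .
\]
This process is $\Pi$-feasible, and $\cG(Y'')\ge\cG(Y)-K_0\eta_1\sqrt h-O(h^{3/4})$. Lemma \ref{conv} converts it into an element of $\cB$.
\end{proof}

We now magnify the first near miss. Suppose $\lambda^*>0$, fix $S\ge2$, and write $\tau=\tau_\ep$ and $\tau'=\tau+S\ep^2$. For small $\ep$ define the probability
\[
d\bar\Pp=p_\ep^{-1}\one_{\Omega_\ep}\,\kappa_{\tau'}\exp\Big(-\int_\tau^{\tau'}\mu\,dt\Big)d\Pp .
\]
Under $\bar\Pp$, the process $\bar W_t=\ep^{-1}\int_\tau^{\tau+\ep^2t}(dW-\nu\,dt')$ is a Brownian motion on $[0,S]$ for the filtration $\mathcal F_{\tau+\ep^2t}$. Let $r$ be the Bessel process driven by $\bar W$, and put $\bar x_t=x_{\tau+\ep^2t}/\ep$. Norms of rescaled processes, as well as $[\,\cdot\,]^0$ and $\cG^0$, are taken under $\bar\Pp$.

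Let $\mathcal C$ be the set of adapted absolutely continuous $\bar Y:[0,S]\to[0,1]$ with square integrable derivative and $\bar Y_0=\bar Y_S=0$. The \emph{lift} of $\bar Y$ is the process $Y\in\cB$ given by $Y_{\tau+\ep^2t}=\ep\bar Y_t$ on $\Omega_\ep$ for $t\in[0,S]$, and by zero elsewhere.

\begin{lem}\label{cell}
As $\ep\to0$, the following hold uniformly over $\bar Y\in\mathcal C$ with $\|\dot{\bar Y}\|$ bounded.

\emph{(i)} The lift satisfies $[Y]=p_\ep([\bar Y]^0+o(1))$ and $\cG(Y)=p_\ep(\cG^0(\bar Y)+o(1))$.

\emph{(ii)} There is $\bar Y'\in\mathcal C$ with
\[
\bar Y'\le(\bar Y-|\bar x-r|)^+,\qquad\|\dot{\bar Y}'\|\le\|\dot{\bar Y}\|+o(1),\qquad\cG^0(\bar Y')\ge\cG^0(\bar Y)-o(1).
\]
\end{lem}
\begin{proof}
The density of $\bar\Pp$ is $O(1/\ep)$, so $\ep N^0_*\to0$ in $L^2(\bar\Pp)$. Also $\ep(T-t)^{-1/2}\le K_0\ep^{1-\alpha/2}$ on $[\tau,\tau']$. By \eqref{two},
\[
d\bar x=(1/\bar x+\bar e)dt+(1+\ep c\bar x)d\bar W,\quad\bar x_0=1,\qquad\ep\Lambda/\kappa=1/\bar x+\bar e',
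\]
where $\|\bar e\|_*+\|\bar e'\|_*\to0$. It\^o's formula for $\bar x^2$ shows that $\|\bar x\|_*$ is bounded. Gronwall's inequality, up to exit times from compact subsets of $(0,\infty)$, gives $(\bar x-r)_*\to0$ in probability. Since $\Lambda\in\LL$, the norm $\|1/\bar x\|$ is finite, and It\^o's formula for $\log\bar x$ gives
\[
\|1/\bar x\|^2\le2\bar\E\log\bar x_S+o(1)(1+\|1/\bar x\|).
\]
The positive parts of $\log\bar x_S$ are uniformly integrable. So $\limsup\|1/\bar x\|^2\le2\E\log r_S=\|1/r\|^2$. The law of $r$ does not depend on $\ep$, and convergence in probability gives $\liminf\langle1/\bar x,1/r\rangle\ge\|1/r\|^2$. Hence
\begin{equation}\label{L2}
\|1/\bar x-1/r\|\to0 .
\end{equation}

(i) The density of $\bar\Pp$ on $\mathcal F_{\tau+\ep^2t}$ is $p_\ep^{-1}\one_{\Omega_\ep}\kappa_{\tau+\ep^2t}(1+O(\ep^2))$. A change of variables and \eqref{L2} give
\[
\langle\kappa\dot Y,\dot Y\rangle=p_\ep(\|\dot{\bar Y}\|^2+o(1)),\qquad\langle\Lambda,\dot Y\rangle=p_\ep(\langle1/r,\dot{\bar Y}\rangle+o(1)).
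\]
Here $\langle1/r,\dot{\bar Y}\rangle=[\bar Y]^0$, because $\bar Y_0=\bar Y_S=0$. The last term in \eqref{pair} is at most $K_0\ep\,\E\int_\tau^T|q|dt=o(\ep)$ in absolute value.

(ii) Apply Lemma \ref{track} with $m=c(\bar x\wedge(r+1))$ and $c'=0$, so that $\|f\|=O(1)$. Put
\[
R_t=\ep+\int_0^t\big(|1/\bar x-1/r+\bar e|+\ep|f|\big)dt' .
\]
Then $\|\dot R\|\to0$, and hence $[R]^0\to0$. Until $|\bar x-r|$ first reaches $1$ we have $m=c\bar x$, and so $|\bar x-r|\le R$. Afterwards $R\ge1$. Therefore $\bar Y'=(\bar Y-R)^+$ has the required properties, by the monotonicity of $[\,\cdot\,]^0$.
\end{proof}

\begin{prop}\label{scalar}
Let $\lambda^*>0$. The supremum of $\cG$ over the $\Pi_h$-feasible elements of $\cA$ equals $2\beta\lambda^*\sqrt h+o(\sqrt h)$. For every $\eta>0$ and all small $h$, it is attained within $\eta\sqrt h$ by some $Y^h$ with $\|\dot Y^h\|^2=O(\sqrt h)$ and $\|\dot Y^h\|_1=O(\sqrt h)$.
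\end{prop}
\begin{proof}
For fixed $k\in(0,1]$ put $\ep=\sqrt{h/k}$, so that $p_\ep\sqrt k=(\lambda^*+o(1))\sqrt h$. The rescaled dates, together with $S$, form an $\mathcal F_\tau$-measurable set $\bar\Pi$ of the type in Lemma \ref{entropy}. We apply that lemma conditionally on $\mathcal F_\tau$.

\emph{Upper bound.} By Lemma \ref{trunc}, it suffices to fix $K$ and consider $\Pi_h$-feasible $Y\in\cB$ with $0\le Y\le K\sqrt h$ and $\|\dot Y\|^2\le K\sqrt h$. Let $\chi(t)=\min\{1,St,S-t\}$, and let $\ep\chi^\ep$ be its lift. By Lemma \ref{cell}(i), $[\chi^\ep]\to\lambda^*[\chi]^0$. Thus
\[
[Y]-[\chi^\ep Y]\le K\sqrt h\,[1-\chi^\ep]=K\sqrt h\big(\lambda^*(1-[\chi]^0)+o(1)\big).
\]
Also $\|\dot\chi^\ep Y\|^2\le K_0K^2Sh\ep^{-2}\Pp(\Omega_\ep)\le K_0K^2S\sqrt k\sqrt h$. Hence, with $K'$ depending only on $K$ and $S$,
\[
\cG(Y)\le\cG(\chi^\ep Y)+\sqrt h\,\big(2K\lambda^*(1-[\chi]^0)+K'k^{1/4}+o(1)\big).
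\]
If $K\sqrt k\le1$, then $\chi^\ep Y$ is the lift of some $\bar Y\in\mathcal C$ with $\bar Y\le\bar x$ on $\bar\Pi$ and $\|\dot{\bar Y}\|$ bounded. The process $\bar Y'$ of Lemma \ref{cell}(ii) satisfies $\bar Y'\le r$ on $\bar\Pi$. Apply Lemma \ref{entropy}(i) to $y=r-\bar Y'$, for which $y_S=r_S$. With \eqref{G0} this gives $\cG^0(\bar Y')\le2\sup_\Pi\log H$. Therefore
\[
\cG(\chi^\ep Y)\le p_\ep\big(2\sup\nolimits_\Pi\log H+o(1)\big).
\]
Let $h\to0$, then $k\to0$, then $S\to\infty$. By \eqref{det}, $[\chi]^0\to1$, and Lemma \ref{entropy}(ii) gives the upper bound.

\emph{Lower bound.} Fix $S$ and $\eta'>0$. Let $y$ attain equality in Lemma \ref{entropy}(i). The process $r-y$ is $\bar\Pi$-feasible for the Bessel pair. For each value of $\bar\Pi$, \eqref{G0} gives
\[
\cG^0(r-y)=2\log H+2\E\Big[\frac{y_S}{r_S}-1-\log\frac{y_S}{r_S}\Big]\ge2\log H .
\]
Apply Lemma \ref{trunc} to the Bessel pair, with $k$ in place of $h$. At a loss of $\eta'\sqrt k$ we obtain a feasible process with values in $[0,K\sqrt k]$ and squared derivative norm at most $K\sqrt k$. Its construction is measurable in $\bar\Pi$. Multiply it by $\min\{1,(S-t)/s\}$. By \eqref{det}, the further loss is at most
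\[
2K\sqrt k\,\Pp(S-s\le\vartheta\le S)+O(k^{3/4}).
\]
Choose $s$ small and then $k$ small. We obtain $\bar Y\in\mathcal C$ with $\bar Y\le r$ on $\bar\Pi$, with $\|\dot{\bar Y}\|$ bounded, and with
\[
\cG^0(\bar Y)\ge(2\beta-K_0S^{-1/2}-3\eta')\sqrt k .
\]
The process $\bar Y'$ of Lemma \ref{cell}(ii) satisfies $\bar Y'\le\bar x$ on $\bar\Pi$. So its lift $Y$ is $\Pi_h$-feasible, and
\[
\cG(Y)\ge\lambda^*(2\beta-K_0S^{-1/2}-3\eta'-o(1))\sqrt h .
\]
Moreover $Y\le\ep$, $\|\dot Y\|^2=O(\sqrt h)$ and $\|\dot Y\|_1^2\le S\ep^2\|\dot Y\|^2=O(h^{3/2})$. Lemma \ref{conv} converts $Y$ into $Y^h\in\cA$ with the stated bounds, at an arbitrarily small loss relative to $\sqrt h$. Taking $S$ large and $\eta'$ small completes the proof.
\end{proof}

We can now prove the main result. Let $\widehat u_h$ be the unique minimizer of $J$ on the nonempty closed convex set $U_h(0)$, so that $\widehat u_0=\widehat u$.

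\begin{thm}[Continuity correction]\label{main}
Assume {\rm(H1)--(H4)}, and let $\lambda^*$ be as in Theorem \ref{near}. For all small $|\rho|$ and all $h\in\{0\}\cup\{T/l:l\in\mathbb N\}$, Problem \ref{prob} has a unique solution. As $(h,\rho)\to(0,0)$,
\begin{equation}\label{formula}
V_h(\rho)=V_0(0)-2\lambda^*\big(\rho+\beta\sqrt h\big)+o\big(|\rho|+\sqrt h\big).
\end{equation}
In particular,
\[
V_h(0)=V_0(\beta\sqrt h)+o(\sqrt h),\qquad V_h(-\beta\sqrt h)=V_0(0)+o(\sqrt h).
\]
If $\lambda^*>0$, then $K_0^{-1}h^{1/4}\le\|\widehat u_h-\widehat u\|\le K_0h^{1/4}$ for all small $h$.
\end{thm}
\begin{proof}
\emph{Step 1: the case $\rho=0$.} If $\lambda^*=0$, then $\widehat u_h=\widehat u$ by Theorem \ref{near}. Let $\lambda^*>0$, fix $\eta>0$, and take $Y^h$ from Proposition \ref{scalar}. Put $w^0=\kappa E_2^{-1}\Gamma\dot Y^h$. By \eqref{T}, $\|\cT w^0-\dot Y^h\|=O(\sqrt h)$. So there is $w^h$ with $\cT w^h=\dot Y^h$ and $\|w^h-w^0\|=O(\sqrt h)$. From \eqref{Q}, \eqref{T} and $\|\dot Y^h\|_1=O(\sqrt h)$,
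\begin{equation}\label{QQ}
Q(w^h,w')=\langle\kappa\dot Y^h,\cT w'\rangle+O(\sqrt h\,\|w'\|),\qquad w'\in\LL .
\end{equation}
Taking $w'=w^h$ and using \eqref{gain}, we get
\[
J(\widehat u)-J(\widehat u-w^h)=\cG(Y^h)+O(h^{3/4}),\qquad\widehat u-w^h\in U_h(0).
\]

It remains to show that $\widehat u-w^h$ is almost optimal. Write $\widehat u_h=\widehat u-w^h-w'$. By (H2) there is $t_0\in(0,1]$, depending only on the data, such that $t_0\langle\kappa\cT w,\cT w\rangle\le\frac12Q(w)$ for all $w$. By convexity, $Y^h+t_0Y^{w'}$ is $\Pi_h$-feasible. Its $\cG$-value therefore exceeds $\cG(Y^h)$ by at most $\eta\sqrt h$, which gives
\[
2\langle\Lambda-\kappa\dot Y^h,\cT w'\rangle\le\eta\sqrt h/t_0+\tfrac12Q(w').
\]
By \eqref{gain} and \eqref{QQ},
\begin{align*}
J(\widehat u-w^h)-J(\widehat u_h)&=2\langle\Lambda,\cT w'\rangle-2Q(w^h,w')-Q(w')\\
&\le\eta\sqrt h/t_0+O(\sqrt h\,\|w'\|)-\tfrac12Q(w')\le\eta\sqrt h/t_0+O(h).
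\end{align*}
Since $\eta$ is arbitrary, Proposition \ref{scalar} gives \eqref{formula} for $\rho=0$.

\emph{Step 2: the strategies.} Since $\widehat u\in U_h(0)$, we have $Q(\widehat u-\widehat u_h)\le V_0(0)-V_h(0)=O(\sqrt h)$. This is the upper bound.

For the lower bound let $\lambda^*>0$. Take $k=1$, $S=2$ and $\bar Y_t=\operatorname{dist}(t,\bar\Pi\cup\{0\})$. By \eqref{det}, $[\bar Y]^0$ is bounded below by a positive absolute constant. Lemmas \ref{cell}(i) and \ref{conv} give $Y\in\cA$ that vanishes on $\Pi_h\cup\{0\}$ and satisfies $[Y]\ge\sqrt h/K_0$ and $\|\dot Y\|^2\le K_0\sqrt h$. Choose $w$ with $Y^w=Y$ and $\|w\|\le K_0\|\dot Y\|$. The whole line $\widehat u_h+\R w$ lies in $U_h(0)$, so \eqref{expand} gives $[Y]=Q(\widehat u-\widehat u_h,w)$. Hence $\|\widehat u-\widehat u_h\|\ge h^{1/4}/K_0$.

\emph{Step 3: moving the barrier.} Fix $\eta\in(0,1/3)$. Take $z$ from Lemma \ref{track} with $m=c/\eta$ and $c'=c$. Let $y$ be the comparison process with $y_0=x_0/2$, and put
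\[
\Xi=1+\eta z-2(x-y)^+/x_0 .
\]
Then $\Xi\in\cA$ and $\Xi_0=0$, so $\Xi=Y^w$ for some $w$. Also $|\Xi-1|\le\eta+2x/x_0$, which implies $|[\Xi]-\lambda^*|\le\eta\lambda^*$.

Let $\{\rho_1,\rho_2\}=\{0,\rho\}$ and $u\in U_h(\rho_1)$. Put
\[
s=\rho_2-\rho_1-3\eta|\rho|,\qquad s'=2|s|/x_0,\qquad u'=(1-s')u+s'\widehat u-sw .
\]
Note that $|s|\le2|\rho|$. For small $|\rho|$ we have $s'\le\eta$, and then on $\Pi_h$
\[
x^{u'}=(1-s')x^u+s'x-s\Xi\ge-(1-s')\rho_1-s-\eta|s|\ge-\rho_2 .
\]
So $u'\in U_h(\rho_2)$. For $u$ in a bounded set, \eqref{expand} gives
\begin{equation}\label{shift}
J(u')=J(u)-2s[\Xi]+O(|\rho|\,\|u-\widehat u\|+\rho^2).
\end{equation}

First take $\rho_1=0$ and $u=\widehat u_h$. Then $U_h(\rho)$ is nonempty, so Problem \ref{prob} has a unique solution. Since $\widehat u_h\to\widehat u$, \eqref{shift} gives
\[
V_h(\rho)\le V_h(0)-2\lambda^*\rho+O(\eta|\rho|)+o(|\rho|).
\]
Next take $\rho_1=\rho$, and let $u$ be that solution. It is bounded by (H2). Then $u'\in U_h(0)$, $\|u'-u\|=O(|\rho|)$ and $J(u')\le V_h(0)+O(|\rho|)$. By (H2), $\|u'-\widehat u_h\|^2=O(|\rho|)$, so $u\to\widehat u$. Now \eqref{shift} gives
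\[
V_h(0)\le V_h(\rho)+2\lambda^*\rho+O(\eta|\rho|)+o(|\rho|).
\]
Since $\eta$ is arbitrary, these two inequalities and Step 1 prove \eqref{formula}.
\end{proof}

\begin{remark}
Consider any family of affine constraints in expectation, as in \cite{GHLK}, of the form $\E[\chi_i(\delta^\top X_{t_i}-a)]\le0$, with bounded weights $\chi_i\ge0$ and dates $t_i\in\Pi_h$. Its admissible set contains $U_h(0)$. However many weights are used, such a family therefore underestimates the cost of \eqref{con} by at least $2\beta\lambda^*\sqrt h-o(\sqrt h)$. By Theorem \ref{main}, imposing the almost sure constraint at the dates with the margin $\beta\sigma\sqrt h$ removes the leading error in the value. This margin can be computed without knowing $\lambda^*$ or solving the game.
\end{remark}

\section{Examples}

The first example checks the constants in the explicit case. The second has an active follower, multiplicative noise and indefinite weights.

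\begin{example}
In Example \ref{ex1} we have $\sigma=\kappa=1$. Put $P(t,y)=\Pp(\max_{s\le T-t}W_s\le y)$. The optimal state is Brownian motion conditioned to stay below $a$, and
\[
\widehat u_t=-\partial_y\log P(t,a-\widehat X_t),\qquad\Pp(\tau_\ep<T)=1-P(0,a-\ep)/P(0,a).
\]
So $\lambda^*=\partial_a\log P(0,a)$. Formula \eqref{formula} reduces to the correction of \cite{Siegmund,BGK}.
\end{example}

\begin{example}
Let $T>0$ be arbitrary, and consider $dX=(X+u_1+u_2)dt+X\,dW$, $X_0=1$, with
\[
J_1=\E\Big[\int_0^T(u_1^2-2X^2)dt+X_T^2\Big],\qquad J_2=\E\Big[\int_0^T(2u_2^2+2X^2)dt-X_T^2\Big].
\]
The constraint is $X\le a$, with $a>1$.

For zero initial state and $u_2=0$, It\^o's formula gives $J_1=\|u_1+X\|^2$. This implies (H1), and $\phi=1$. System \eqref{fb} reads
\[
dX=(u-\psi)dt+X\,dW,\qquad d\psi=-(\widetilde\psi+u)dt+\widetilde\psi\,dW .
\]
For zero initial state, It\^o's formula for $X^2$ and $X\psi$ gives
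\[
\E X_T^2=\|X\|^2+2\langle X,u-\psi\rangle,\qquad\langle X,u\rangle=\langle\psi,u-\psi\rangle .
\]
Hence $Q(u)=\|X+\psi\|^2+\|\psi-u\|^2+\|u\|^2$, and (H2) holds. Condition (H3) holds with $\sigma=a$ and $g=1/2$, and (H4) follows from Remark \ref{match}.

The constraint is not redundant. Divide the state and the strategies by $\cE_t=e^{W_t-t/2}$. Under an equivalent measure, the game then has deterministic coefficients and no noise term, so means and fluctuations decouple. The unconstrained equilibrium state is therefore $\cE$ times a continuous deterministic function with initial value $1$. It exceeds $a$ with positive probability.

Thus $\lambda^*=2a^2\lim_{\ep\downarrow0}\ep^{-1}\Pp(\tau_\ep<T)>0$, and the singular part of the leader's strategy is $-a^2/(a-\widehat X)$. Imposing $X\le a(1-\beta\sqrt h)$ at the dates $jh$ gives the same value as imposing $X\le a$ at all times, up to $o(\sqrt h)$.
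\end{example}

\section{Conclusions}

Under (H1)--(H4), we have determined how the leader enforces an almost sure half-space constraint, what the constraint costs at the margin, and how much she saves when it is checked only at finitely many dates. To first order, the rest of the game affects this saving only through the near-miss density $\lambda^*$.

The proofs use a single half-space and the relation $C^\top\delta=c_0\delta$ with nondegenerate boundary volatility. Several half-spaces, volatility that vanishes on part of the boundary, and pathwise bounds on the follower's strategy are not covered. We have also not determined how many constraints in expectation are needed at each date to reach the accuracy $\sqrt h$.

\end{document}
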